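# Sharp entropy thresholds for time-uniform kernel density estimates in the particle filter, for almost every stable linear signal with finite-valued noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a signal $X_t=FX_{t-1}+W_t$ in $\mathbb R^d$ with $F$ stable and invertible, finite-valued i.i.d. noise, and a compactly supported Lipschitz initial density. The likelihood is positive and log-Lipschitz, with a moment condition that allows Gaussian observation noise. Let $\chi=-\log|\det F|$, and let $\kappa_q$ be the Rényi entropy rate of order $q\ge1$ of the noise given the observations. For almost every $F$, we prove that if $\kappa_q>\chi$, the filtering densities keep a positive fractional order of $L_q$ smoothness, in the mean and uniformly in time. If $\kappa_q<\chi$, they keep none. Consequently, apart from the case of equality, kernel estimates from the particle filter converge uniformly in time in mean integrated squared error exactly when $\kappa_2>\chi$. For the mean integrated absolute error the condition is $\kappa_1>\chi$.

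## 1. Introduction

A particle filter returns an empirical measure, and kernel smoothing turns this measure into an estimate of the filtering density. Such estimates were analysed by Le Gland and Oudjane [14], Crisan and Míguez [5], and Coufal [4]. Coufal's bound on the mean integrated squared error (MISE) contains two quantities that depend on time. They are the Monte Carlo constant $c_t$ and the Sobolev constant $L_t$ of the filtering density. The long-time Monte Carlo error has been studied extensively, see [7, 10, 6]. The question of when $L_t$ stays bounded is left open at the end of [4].

A smooth transition density restores regularity at every step. We treat the opposite situation, in which no finite number of transitions smooths anything: a linear signal driven by noise with finitely many values. Examples are digital symbols sent through a dispersive channel, and a damped system subject to finitely many manoeuvres. The filtering density is then a sum of exponentially many, exponentially narrow bumps. It can stay regular only if the bumps favoured by the observations overlap evenly.

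We show that this is decided by two rates. The dynamics contracts volume at rate $\chi=-\log|\det F|$. The noise supplies uncertainty, and the observations leave a part $\kappa_q$ of it unresolved. Under assumptions (A1) and (A2) of Section 2 there are two main results.

The first holds for every stable invertible $F$. If $\kappa_2<\chi$, then the mean square of $L_t$ grows exponentially, and so does the MISE for any fixed bandwidth. If $\kappa_1<\chi$, then even optimally placed particles with an optimal bandwidth need to be exponentially many.

The second is the converse, for almost every $F$. If $\kappa_q>\chi$, a positive order of $L_q$ smoothness persists in the mean for all time. For $q=1,2$ the kernel estimates then converge uniformly in time at a polynomial rate. For $q=1$ the condition reads

$$\text{noise entropy}\;>\;\text{volume contraction}+\text{information rate of the sensor}.$$

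Thus improving the sensor can destroy time-uniform convergence of the density estimate. The exceptional set of matrices does not depend on the sensor. We do not determine the best order of smoothness, and we do not treat $\kappa_q=\chi$.

Without observations the problem is one about Bernoulli convolutions and self-affine measures. On the line, the relevant results are due to Solomyak [20], Hochman [11] and Shmerkin [18, 19]. Corso and Shmerkin [3] treat $L_q$ dimensions for similarities in $\mathbb R^d$. For real diagonal matrices, Rapaport [16] computes the dimension and Solomyak [21] proves Fourier decay. Bárány, Simon, Solomyak and Śpiewak [1] study the law of a finite-state filter, which is a different object from the conditional law of a continuous state.

These results do not cover our setting, because $F$ is a general matrix and conditioning destroys the convolution structure. Theorem 1 removes the first obstacle. It is a non-conformal version of the Frostman estimate in [19], and its proof uses only elementary entropy inequalities. Lemma 6 removes the second obstacle. Borrowed ideas are credited where they are used.

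Section 2 sets up the filter, and Section 3 develops the tools on convolutions. Sections 4 and 5 contain the two main results. Section 6 gives an example, and Section 7 concludes.

## 2. Particle filter

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $H$ for Shannon entropy and $I$ for mutual information. Expectations include the observations.

### 2.1 Filtering problem

**(A1)** The signal is $X_t=FX_{t-1}+W_t$ in $\mathbb R^d$. The matrix $F$ is invertible and *stable*, that is, its spectral radius is less than one. The inputs $W_t$ are i.i.d. with a law $\nu$ whose support $\mathcal W$ is finite and has at least two points. The initial state is independent of the inputs and has a compactly supported Lipschitz density $p_0$.

**(A2)** Given the signal, the observations $Y_t$ are independent, with densities $g(\cdot|X_t)>0$ with respect to a $\sigma$-finite measure $dy$. For every ball $B$ there is a function $\Lambda\ge0$ such that, for all $x,x'\in B$ and $a>0$,
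$$|\log g(y|x)-\log g(y|x')|\le\Lambda(y)|x-x'|,\qquad \sup_{x\in B}\int e^{a\Lambda(y)}g(y|x)\,dy<\infty .$$

For example, (A2) holds for a locally Lipschitz function of the state observed in nondegenerate Gaussian noise.

The filtering distribution $\pi_t$ is the law of $X_t$ given $Y_{1:t}$. It has a bounded density $p_t$.

After a linear change of coordinates, $\rho=\|F\|<1$. Fix a closed ball $B$ of radius $R$, centred at $0$, which contains the support of $p_0$ and satisfies $\mathcal W+FB\subset B$. Put $\Lambda_k=\Lambda(Y_k)$ and $\Xi_s=R\sum_{k\ge1}\rho^k\Lambda_{s+k}$. Jensen's inequality and conditional independence give, uniformly in $s$ and in the initial law on $B$,
$$\mathbb E e^{a\Xi_s}\le C_a,\qquad P\Big(\sum_{k=s+1}^{s+m}\Lambda_k>Cm\Big)\le e^{-m}.\tag{1}$$

### 2.2 Conditional entropy rates

Let $\chi=-\log|\det F|$. Define
$$\kappa_1=\lim_{t\to\infty}\frac{H(W_{1:t}|Y_{1:t})}{t},\qquad \kappa_q=\lim_{t\to\infty}\frac{-\log\mathbb E\sum_{w\in\mathcal W^t}P(W_{1:t}=w|Y_{1:t})^q}{(q-1)t}\quad(q>1).$$
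Thus $\kappa_1$ is $H(\nu)$ minus the information rate $\lim t^{-1}I(W_{1:t};Y_{1:t})$.

Let $P^0$ and $\mathbb E^0$ refer to the model with $X_0=0$. For a block of $N$ observations, let $\eta$ be the posterior probability vector of the $N$ inputs under $P^0$, and let $\Xi=R\sum_{k=1}^N\rho^k\Lambda_k$.

We shall use the following *restart comparison*. Cut time into blocks and reset the state to zero at the beginning of each block. Let $\Sigma$ be the sum of the variables $\Xi$ over the blocks. By (A2), the likelihood changes by a factor between $e^{-\Sigma}$ and $e^{\Sigma}$. The same is then true of the density of the observations. The posterior density of $(X_0,W_{1:t})$ changes by a factor between $e^{-2\Sigma}$ and $e^{2\Sigma}$. In the restarted model, $X_0$ and the blocks are independent.

**Lemma 1.** *Under (A1) and (A2) the limits $\kappa_q$ exist, and they are the same under $P^0$. The function $q\mapsto\kappa_q$ is continuous on $(1,\infty)$ and is at most $\kappa_1$. For $q>1$ and every real $a$,*
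$$\mathbb E^0\big[e^{a\Xi}\|\eta\|_q^q\big]=e^{-(q-1)\kappa_qN+o(N)}.\tag{2}$$
*Moreover, $-t^{-1}\log P(W_{1:t}|Y_{1:t})\to\kappa_1$ almost surely.*

**Proof.** Denote the left side of (2) by $z_N(a)$. We have $|\mathcal W|^{-(q-1)N}\le\|\eta\|_q^q\le1$. By (1), the event $\Xi>\varepsilon N$ contributes a superexponentially small amount. Hence $\log z_N(a)=\log z_N(0)+o(N)$.

Restart every $N$ steps. The lower and upper exponential growth rates of $\mathbb E\sum_wP(w|Y_{1:t})^q$ then lie between $N^{-1}\log z_N(-2q-1)$ and $N^{-1}\log z_N(2q+1)$. Letting $N\to\infty$ proves (2) and the existence of $\kappa_q$. By Hölder's inequality $(q-1)\kappa_q$ is concave, hence continuous.

For $q=1$, put $a_t=-\log P^0(W_{1:t}|Y_{1:t})$, and let $T$ be the time shift. Restarting gives
$$|a_{s+t}-a_s-a_t\circ T^s|\le2\Xi_s,\qquad |a_t+\log P(W_{1:t}|Y_{1:t})|\le2\Xi_0 .$$
So $a_t+2\Xi_0$ is subadditive. The stationary model is ergodic, and in that model $a_t/t$ converges almost surely to a constant by Kingman's theorem. The laws of $(W_k,Y_k)_{k\ge1}$ for different initial states in $B$ are equivalent, since their likelihood ratios lie between $e^{-2\Xi_0}$ and $e^{2\Xi_0}$. Hence the convergence holds for every initial law on $B$.

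The probability that $-\log P(W_{1:t}|Y_{1:t})$ exceeds $t\log|\mathcal W|+x$ is at most $e^{-x}$. So the convergence also holds in mean. Finally, Jensen's inequality gives $\kappa_q\le\kappa_1$. $\square$

### 2.3 Convergence of the particle filter

We use the bootstrap filter. It starts from $n$ independent draws from $p_0$. At time $t$ it moves each particle independently by the signal transition, weights it by $g(Y_t|\cdot)$, and resamples multinomially. The resulting particles are $x_t^1,\dots,x_t^n$, and $\pi_t^n$ is their empirical measure.

The transition kernel does not satisfy the usual mixing condition. We therefore combine the telescoping argument of [7] with a classical cone argument for transfer operators.

**Lemma 2.** *Assume (A1) and (A2). If $|f|\le1$ and $f$ is $L$-Lipschitz, then*
$$\sup_t\mathbb E|\pi_t^nf-\pi_tf|^2\le C\log^2(2+L)/n .$$

**Proof.** We may take $f$ real. Put
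$$Q_ku(x)=\sum_w\nu(w)\,g(Y_k|Fx+w)\,u(Fx+w),$$
and let $u_k=Q_{k+1}\cdots Q_t1$ and $v_k=Q_{k+1}\cdots Q_tf$.

Let $\mathcal C(b)$ be the set of positive functions on $B$ whose logarithm is $b$-Lipschitz. Put $b_t=1$ and $b_{k-1}=\rho(\Lambda_k+b_k)+1$. Then $Q_k$ maps $\mathcal C(b_k)$ into $\mathcal C(b_{k-1}-1)$, and $u_k\in\mathcal C(b_k-1)$.

First let $L\le1$. Suppose that $v_k-\alpha u_k$ and $\alpha'u_k-v_k$ belong to $\mathcal C(b_k)$. This holds for $k=t$ with $\alpha=-2$ and $\alpha'=2$. Write $b=b_{k-1}$. The images of the two functions under $Q_k$ lie in $\mathcal C(b-1)$ and add up to $U=(\alpha'-\alpha)u_{k-1}$. One of them, say $G$, is at least $U/2$ at some point. Hence $G\ge e^{-4Rb}U/2$ on $B$.

With $\varepsilon_{k-1}=e^{-4Rb}/(4b)$ we have $\varepsilon_{k-1}U\le G/(2b)$. So the logarithmic gradient of $G-\varepsilon_{k-1}U$ is at most $(b-1)(2b+1)/(2b-1)\le b$. Our supposition therefore holds at time $k-1$, with $\alpha'-\alpha$ multiplied by $1-\varepsilon_{k-1}$. It follows that
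$$\operatorname{osc}(v_k/u_k)\le4\prod_{j=k}^{t-1}(1-\varepsilon_j).$$

By (1), $\sum_{j=k}^{t-1}b_j\le C(t-k)$ outside an event of probability $e^{-(t-k)}$. In that case at least half of the $\varepsilon_j$ exceed a positive constant. For general $L$, rescaling gives
$$\big(\mathbb E\operatorname{osc}(v_k/u_k)^4\big)^{1/4}\le\min\{2,\;C(1+L)e^{-c(t-k)}\}.\tag{3}$$

Now telescope $\pi_t^nf-\pi_tf$ over the sampling steps. A step at time $k$ replaces a measure $m$ by the empirical measure of $n$ conditionally independent points whose average law is $m$. Its contribution is the resulting change in $m(U\,v_k/u_k)/m(U)$. Here $U=g(Y_k|\cdot)u_k$ for a move, and $U=u_k$ for resampling or initialization.

Given the observations, this change has root mean square at most $n^{-1/2}(\sup U/\inf U)\operatorname{osc}(v_k/u_k)$. By (1) and (A2), the ratio $\sup U/\inf U\le e^{2R(b_k+\Lambda_k)}$ has a bounded fourth moment, where $\Lambda_0=0$. Apply the Cauchy–Schwarz inequality and sum (3) over $k$. $\square$

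## 3. Convolution methods

There are no particles in this section, and $n$ denotes the length of a word.

### 3.1 Typical matrices

**Definition 1.** A stable invertible matrix $F$ is *typical* for $\mathcal W$ if it has the following three properties.

**(T1)** Its eigenvalues are simple, and only conjugate eigenvalues have equal moduli. The arguments of the non-real eigenvalues are irrational multiples of $\pi$.

**(T2)** There is $C$ such that $|z^T\sum_{k<n}F^k(w_k-w_k')|\ge e^{-Cn}$ for all $n$, all distinct $w,w'\in\mathcal W^n$, and all complex unit eigenvectors $z$ of $F^T$.

**(T3)** For all $N\ge1$ and $b>0$ there is $c>0$ such that the following holds for large $n$. Let a real sequence $(u_i)_{i\ge0}$ satisfy the linear recurrence given by the characteristic polynomial of $F^N$. If $\max_{i<d}|u_i|\ge e^{bn}$ and $\max_{n\le i<n+2d}|u_i|\le e^{cn}$, then $\sum_{i<n}\operatorname{dist}(u_i,\mathbb Z)^2\ge cn$.

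These properties do not depend on the coordinates. Property (T2) is the exponential separation of [11]. We obtain (T3) by a variant of the Erdős–Kahane argument, see [15, 21].

**Lemma 3.** *For every finite $\mathcal W$, Lebesgue-almost every stable matrix is typical.*

**Proof.** The map from $F$ to the characteristic polynomial of $F^N$ is polynomial. It has full rank at diagonal matrices with distinct positive entries, so preimages of null sets are null. This proves (T1). It also reduces (T3) to a statement about almost every monic polynomial.

For (T2), write $F=rF_0$ with $F_0$ stable and $0<r<1$. For almost every $F_0$, no eigenvector of $F_0^T$ annihilates a nonzero element of $\mathcal W-\mathcal W$. Fix such an $F_0$, and restrict $r$ to a compact subinterval of $(0,1)$.

The expression in (T2) has the form $(r\lambda)^kf(r)$ with $k<n$ and $\lambda$ an eigenvalue of $F_0$. Here $f$ is a polynomial with bounded coefficients and $|f(0)|\ge c$. By Jensen's formula, $f$ has boundedly many zeros $r_i$ in a slightly larger disc. Dividing by a Blaschke product and applying Harnack's inequality gives $|f(r)|\ge c\prod_i|r-r_i|$. So the set where $|f|<\varepsilon$ has length at most $C\varepsilon^c$. There are at most $d|\mathcal W|^{2n}$ polynomials to consider. Take $\varepsilon=e^{-C'n}$ with $C'$ large, and apply the Borel–Cantelli lemma and Fubini's theorem. Small $n$ are covered by padding the words.

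For (T3), fix a rational $b>0$ and a compact set of polynomials $z^d+\sum_{i<d}a_iz^i$ with $a_0\ne0$. Let $u,u'$ solve the recurrences of any two of them. Then $u-u'$ solves the recurrence of their product, so
$$|u_i-u_i'|\le C_0\max_{1\le j\le2d}|u_{i+j}-u'_{i+j}| .$$

Let $m_i$ be the integer nearest to $u_i$. Given $m_{i+1},\dots,m_{i+2d}$, there are boundedly many possibilities for $m_i$, whatever the polynomial. There is only one if $u_i,\dots,u_{i+2d}$ are all at distance less than $1/(2C_0+2)$ from integers.

A sequence violating (T3) has $O(cn)$ indices $i<n$ at which this closeness fails. Count the choices of these indices, of $m_n,\dots,m_{n+2d-1}$, and of the undetermined $m_i$. For small $c$ and large $n$, this gives at most $e^{bn/2}$ integer sequences.

Each sequence confines the coefficients to a slab $|m_d+\sum_{i<d}a_im_i|\le C$, which has width $O(e^{-bn})$. Hence the violating polynomials have measure $O(e^{-bn/2})$, and the Borel–Cantelli lemma applies. $\square$

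### 3.2 The upper bound on concentration

Let $F$ be typical and $N\ge1$. Put
$$A=F^N,\qquad D=|\det A|,\qquad \mathcal A=\Big\{\sum_{k<N}F^kw_k:\ w\in\mathcal W^N\Big\}.$$
By (T2) we may identify $\mathcal A$ with $\mathcal W^N$. Also $\mathcal A+AB\subset B$. For weight vectors $\eta_j:\mathcal A\to[0,\infty)$, define
$$S_n(a)=\sum_{j<n}A^ja_j,\qquad \mu_n=\sum_{a\in\mathcal A^n}\Big(\prod_{j<n}\eta_j(a_j)\Big)\delta_{S_n(a)} .\tag{4}$$
A weight vector is *admissible* if its total mass is at most $1$ and each entry is at most $D$.

**Theorem 1.** *Let $F$ be typical. For all $N\ge1$ and $\varepsilon>0$ there is $C$ such that, for all $n$, all $x$ and all admissible $\eta_0,\dots,\eta_{n-1}$,*
$$\mu_n(x+A^nB)\le Ce^{\varepsilon n}D^n .$$

The passage to a stationary limit in the proof follows Furstenberg [8]. The use of separation is Hochman's [11]. Adding up fluctuations of disjoint blocks at a single scale is an idea of Breuillard and Varjú [2], developed by Kittle and Kogler [13]. Here the blocks are dependent, and we show that at a well-chosen scale this dependence is negligible.

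**Proof.** We prove a bound for neighbourhoods of all subspaces. For a subspace $V$, put
$$|x|_\ell=\operatorname{dist}(A^{-\ell}x,A^{-\ell}V).$$
These are Euclidean norms on $\mathbb R^d/V$, and $c|x|_{\ell+1}\le|x|_\ell\le\rho|x|_{\ell+1}$. Let $D_n(V)$ be the volume of the unit ball of $|\cdot|_n$ divided by that of $|\cdot|_0$, with $D_n(\mathbb R^d)=1$. Then
$$D_{n+k}(V)=D_n(V)D_k(A^{-n}V),\qquad D_n(V)=\frac{|v|_0}{|v|_n}\,D_n(V+\mathbb Rv)\quad(v\notin V).\tag{5}$$
In particular, $D_n(V)\ge D_n(\{0\})=D^n$.

Fix $p$. Let $M_n$ be the supremum of $\mu_n(x+V+A^nB)/D_n(V)$ over admissible weights, points $x$ and subspaces $V$ of dimension $p$. Since $\mathcal A+AB\subset B$, we have $M_{n+k}\le M_nM_k$. So $\gamma=\lim n^{-1}\log M_n$ exists, and $M_n\ge e^{\gamma n}$.

We show that $\gamma\le0$ by downward induction on $p$. The case $p=0$ is the theorem, and the case $p=d$ is trivial. Suppose that the claim holds for $p+1$, but that $\gamma>0$ for $p$.

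*Step 1: a stationary process.* Choose weights, $x$ and $V$ for which the ratio is at least $e^{\gamma n}/2$. Draw a word $\xi$, with probability proportional to its weight, among the words with $S_n(\xi)\in x+V+A^nB$. Then
$$\log\mu_n(x+V+A^nB)=H(\xi)+\mathbb E\sum_j\log\eta_j(\xi_j).\tag{6}$$
By admissibility, $H(\xi)\ge\gamma n-\log2$.

Let $V_j=A^{-j}V$. Let $y_j$ be the orthogonal projection of $A^{-j}(x-S_j(\xi))$ onto $V_j^\perp$. It lies in $B$ and is determined by $\xi_{<j}$. For $j+k\le n$,
$$\sum_{i<k}A^i\xi_{j+i}\in y_j+V_j+A^kB .$$

Split (6) into blocks of length $k$ by the chain rule. The entropy term of the block starting at $j$ is at most $H(\xi_{[j,j+k)}|y_j)$. By Jensen's inequality, the whole contribution of that block is at most $\mathbb E\log\mu_k^{(j)}(y_j+V_j+A^kB)$, where $\mu_k^{(j)}$ is built from $\eta_j,\dots,\eta_{j+k-1}$. Incomplete blocks contribute at most $0$ to (6).

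Extend $(\xi_j,\eta_j,y_j,V_j)$ arbitrarily to all $j\in\mathbb Z$. Shift it by a uniform random index in $[0,n)$, and take a subsequential weak limit as $n\to\infty$. The state space is compact, and the limit is a stationary process with $V_j=A^{-j}V_0$.

We keep the same letters for the limit, and write $V=V_0$ and $S_k=S_k(\xi)$. Let $\mathcal E$ be the shift-invariant $\sigma$-field generated by $V$ and all the $\eta_j$. **For the rest of the proof, all entropies and informations are conditional on $\mathcal E$.**

The conditional entropy of a finite variable is concave and upper semicontinuous in the joint law. The logarithm below is an upper semicontinuous function that is bounded above. Hence the preceding bounds and (5) give, for all $k$,
$$|S_k-y_0|_k\le R,\qquad H(\xi_{[0,k)}|y_0)\ge\gamma k,\qquad \mathbb E\log\frac{\mu_k(y_0+V+A^kB)}{D_k(V)}\ge\gamma k .\tag{7}$$
The logarithm never exceeds $\log M_k=\gamma k+o(k)$. Therefore the event
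$$G_k=\{\mu_k(y_0+V+A^kB)\ge e^{\gamma k/2}D_k(V)\}$$
has probability tending to one.

With $h=H(\xi_0|\xi_{<0})$, stationarity also gives
$$H(\xi_{[0,k)}|\xi_{<0})=hk,\qquad H(\xi_{[0,k)})=hk+o(k).\tag{8}$$

Define a rounding by $[x]_\ell=A^\ell\lfloor P_\ell A^{-\ell}x\rfloor$. Here $P_\ell$ is the orthogonal projection onto $V_\ell^\perp$, and integer parts are taken coordinatewise. Then $|x-[x]_\ell|_\ell\le\sqrt d$. On a set of bounded $|\cdot|_\ell$-diameter, $[\cdot]_\ell$ takes boundedly many values.

For a random vector $X$, put $\mathcal H_k(X)=H([X]_k\,|\,[X]_0)$. Uniformly in $k$, this quantity changes by $O(1)$ under either of two operations:

- adding to $X$ a vector of bounded $|\cdot|_k$-norm;
- changing the joint law of $X$ and $\mathcal E$ by at most $1/k$ in total variation.

For the second operation, couple the two laws and condition on the indicator that the coupling fails. Then use that $[X]_k$ has at most $e^{Ck}$ values given $[X]_0$ and $\mathcal E$.

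Let $J_k=H([S_k]_k)$ and $s=\liminf J_k/k$. For each $k$ there are arbitrarily large $m$ with $J_{m+k}-J_m\le sk+1$. For these $m$, stationarity gives
$$\mathcal H_k(X)\le sk+C,\qquad X=\sum_{-m\le j<k}A^j\xi_j .\tag{9}$$
We shall contradict (9).

*Step 2: separation modulo $V$.* We claim that, with probability tending to one, $|S_n(a)-S_n(a')|_0\ge e^{-Cn}$ for all distinct $a,a'\in\mathcal A^n$.

The law of the nonzero subspace $V^\perp$ is invariant under $A^T$. Let $E_1,E_2,\dots$ be the minimal invariant lines and planes of $A^T$, ordered by increasing modulus of the eigenvalues. Let $i$ be the first index for which $U=V^\perp\cap(E_1+\dots+E_i)$ is nonzero. Then $U$ is the graph of a linear map from a subspace of $E_i$ to $E_1+\dots+E_{i-1}$.

Iterating $A^T$ sends the norm of this map to zero and preserves its law. So $U\subset E_i$ almost surely. If $U=E_i$, the claim follows from (T2). Otherwise $U$ is a line in the plane $E_i$. On that event its law has a bounded density, because $A^T$ acts on these lines as an irrational rotation in suitable linear coordinates. The claim then follows from (T2) and a union bound over the $|\mathcal A|^{2n}$ pairs.

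*Step 3: a fluctuation that is nearly independent of the other symbols.* Let $n^*=C_1n$ for a large integer $C_1$. Put $z_{n^*}=[S_n]_{n^*}$, and $z_\ell=[z_{\ell+1}]_\ell$ for $\ell<n^*$. Then $|S_n-z_\ell|_\ell\le C$ and $H(z_{\ell+1}|z_\ell)\le C$.

By Step 2, $H(z_{n^*})\ge H(\xi_{[0,n)})-o(n)$. By (7),
$$H(z_n)\le H(z_n|y_0)+I(\xi_{[0,n)};y_0)\le C+H(\xi_{[0,n)})-\gamma n .$$
Thus $H(z_{n^*}|z_n)\ge\gamma n-o(n)$. It follows that, for fixed $r_0$ and large $n$, at least $cn$ indices $\ell\in[n,n^*-r_0]$ satisfy
$$H(z_{\ell+r_0}|z_\ell)\ge cr_0,\tag{10}$$
where $c$ does not depend on $r_0$.

Let $O$ consist of the symbols $\xi_j$ with $j<0$ or $n\le j<n^*$. By (8),
$$H(\xi_{[0,n)}|O)\ge hn^*-H(\xi_{[n,n^*)})=hn-o(n).$$
So $I(\xi_{[0,n)};O)=o(n)$. The chain rule gives
$$\sum_\ell I(z_{\ell+r};O|z_\ell)\le r\,I(\xi_{[0,n)};O).$$
Let $r_n\to\infty$ slowly. We can then choose $\ell_n\le n^*-r_n$ satisfying (10), with $\ell_n-n\to\infty$, so that $T=z_{\ell_n}$ and $Z=z_{\ell_n+r_n}$ satisfy
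$$I(Z;O|T)\to0 .\tag{11}$$

Let $Z',Z''$ be independent draws from the law of $Z$ given $(T,\mathcal E)$. We claim that, for some $c_1>0$,
$$P(|Z'-Z''|_{\ell_n}\ge c_1)\ge c_1 .\tag{12}$$
Suppose that this fails for a $c_1$ that is small in terms of $r_0$. Then a conditionally independent copy of $Z$ confines $z_{\ell_n+r_0}$ to boundedly many values, with probability at least $1-c_1$. The entropy in (10) is then at most $C+Cc_1r_0$. This is impossible if $r_0$ is chosen large and then $c_1$ small.

*Step 4: adding the fluctuations.* Fix a large $k$. We choose large integers $Q$, then $L$, then $n_1<\dots<n_L$. The constants below do not depend on these choices or on $k$.

Let the $n_i$ grow so fast that the intervals $I_i=[k-\ell_{n_i},\,k-\ell_{n_i}+n_i)$ are disjoint sets of negative integers. Choose $m$ in (9) so that they lie in $[-m,0)$. Write
$$X=a+\sum_{i\le L}U_i+S_k,\qquad U_i=\sum_{j\in I_i}A^j\xi_j ,$$
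where $a$ collects the remaining negative indices.

Shifting Step 3 to $I_i$ gives vectors $T_i,Z_i$, determined by $\mathcal E$ and the symbols in $I_i$. They satisfy $|Z_i-T_i|_k\le C$, and $\sum_i|U_i-Z_i|_k\le1$ if $n_1$ is large. Using fresh randomness, draw $Z_i',Z_i''$ independently from the law of $Z_i$ given $(T_i,\mathcal E)$.

Condition on $\mathcal E$, $a$, $S_k$ and all the $T_i$. By the chain rule, the mean relative entropy of the law of $(Z_i)_i$ with respect to that of $(Z_i')_i$ is at most the sum of the $L$ informations in (11). This sum is arbitrarily small. By Pinsker's inequality, replacing $X$ by
$$X'=a+\sum_iZ_i'+S_k$$
changes $\mathcal H_k$ by $O(1)$.

Let $\Omega_1$ be the event that at least $c_1L/2$ pairs satisfy $|Z_i'-Z_i''|_k\ge c_1$. By (12), $P(\Omega_1)\ge c_1/2$. Take $L$ large in terms of $Q$. On $\Omega_1$, the pigeonhole principle selects $Q$ pairs whose differences are, up to sign, within $|\cdot|_k$-distance $1/Q$ of one vector $v$ with $c_1\le|v|_k\le C$. We make this selection from $\mathcal E$ and the *unordered* pairs. Off $\Omega_1$ we select no pair and put $v=0$.

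Let $\mathcal G$ be generated by $\mathcal E$, $\xi_{<0}$, the unordered pairs, and the unselected $Z_i'$. Given $\mathcal G$ and $S_k$, the selected $Z_i'$ are independent and uniform on their pairs. So, up to a vector of $|\cdot|_k$-norm at most one,
$$X'=a'+bv+S_k .$$
Here $a'$ is $\mathcal G$-measurable, and $b$ is binomial$(Q,\tfrac12)$ and independent of $(\mathcal G,S_k)$.

Put $\Theta=\lceil1/|v|_0\rceil\le e^{Ck}$ on $\Omega_1$, and $\Theta=1$ elsewhere. Given everything else, let $\theta$ be uniform on $\{1,\dots,\Theta\}$. For large $Q$, replacing $b$ by $b+\theta$ changes the law by at most $1/k$ in total variation. Since $|\theta v+S_k|_0\le C$, conditioning on $(\mathcal G,b)$ gives
$$\mathcal H_k(X)\ge H(\Upsilon|\mathcal G)-C=H(\Upsilon|\mathcal G,\theta)+I(\theta;\Upsilon|\mathcal G)-C,\qquad \Upsilon=[\theta v+S_k]_k .\tag{13}$$
By (8), the first term on the right is at least
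$$H([S_k]_k|\xi_{<0})-C\ge J_k-o(k)\ge sk-o(k).$$

It remains to bound the information. On $\Omega_1\cap G_k$, the true value of $\theta$ satisfies
$$\mu_k\{x:|x-\Upsilon+\theta v|_k\le C\}\ge e^{\gamma k/2}D_k(V).$$
For different values of $\theta$ these sets have bounded overlap, because $|v|_k\ge c_1$. They all lie in $\Upsilon+V+\mathbb Rv+CA^kB$. By the induction hypothesis, the mass of this set is at most $e^{o(k)}D_k(V+\mathbb Rv)$. By (5), at most $\Theta e^{-\gamma k/2+o(k)}$ values of $\theta$ are possible. Hence
$$I(\theta;\Upsilon|\mathcal G)\ge P(\Omega_1\cap G_k)\,\gamma k/2-o(k)\ge c_1\gamma k/4-o(k).$$
For large $k$, (13) now contradicts (9). $\square$

### 3.3 Norms of random convolutions

Put $\phi_\ell(x)=e^{\chi\ell}(1+|F^{-\ell}x|)^{-d-1}$. The integral of $\phi_\ell$ does not depend on $\ell$, and $\phi_\ell\le e^{\chi(\ell-\ell')}\phi_{\ell'}$ for $\ell\ge\ell'$.

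**Lemma 4.** *Let $F$ be typical, let the $\eta_j$ be i.i.d. random probability vectors on $\mathcal A$, and let $q>1$. For every $\varepsilon>0$,*
$$\mathbb E\|\mu_n*\phi_{Nn}\|_q^q\le C_\varepsilon\, e^{\varepsilon n}\max\{1,\;D^{1-q}\,\mathbb E\|\eta_0\|_q^q\}^n .$$

**Proof.** For admissible weights, Theorem 1 gives $\|\mu_n*\phi_{Nn}\|_\infty\le Ce^n$.

Split each $\eta_j$ into $M=\lceil\log_2(1/D)\rceil+1$ parts. The part $\eta_j^0$ contains the entries that are at most $D$. For $i\ge1$, the part $\eta_j^i$ contains the entries in $(2^{i-1}D,2^iD]$. Each $2^{-i}\eta_j^i$ is admissible.

Expand $\mu_n$ into $M^n$ terms, and apply $\|f\|_q^q\le\|f\|_\infty^{q-1}\|f\|_1$ to each of them. This gives
$$\|\mu_n*\phi_{Nn}\|_q^q\le C(eM)^{(q-1)n}\prod_{j<n}\sum_i2^{i(q-1)}\|\eta_j^i\|_1 .$$
Each inner sum is at most $1+(2/D)^{q-1}\|\eta_j\|_q^q$.

Use this inequality with $Nr$ in place of $N$, grouping $r$ consecutive vectors into their product. In expectation, each group contributes at most $(Cr)^q$ times the $r$-th power of the maximum in the statement. Dropping an incomplete group costs a constant factor. Now take $r$ large. $\square$

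## 4. Particle filter and kernel methods

Let $K$ be a compactly supported Lipschitz kernel with $\int K=1$. The kernel density estimate with $n$ particles and bandwidth $h$ is
$$\hat p_t^{\,n}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-x_t^i}{h}\Big).\tag{14}$$
Let $\psi_t$ be the characteristic function of $\pi_t$. The Sobolev constant of [4], extended to real orders $\beta>0$, is given by
$$L_t(\beta)^2=(2\pi)^{-d}\int|\omega|^{2\beta}|\psi_t(\omega)|^2\,d\omega .$$

**Definition 2.** For $q\ge1$ and $0<\beta<1$, the filtering densities are *uniformly $(q,\beta)$-regular* if
$$\sup_t\mathbb E\|p_t(\cdot+u)-p_t\|_q^q\le C|u|^{\beta q}\qquad(u\in\mathbb R^d).$$

Taking $|u|>2R$ shows that this implies $\sup_t\mathbb E\|p_t\|_q^q<\infty$. For $q=2$ it also implies $\sup_t\mathbb EL_t(\beta')^2<\infty$ for all $0<\beta'<\beta$. Indeed, $L_t(\beta')^2$ is a constant multiple of $\int\|p_t(\cdot+u)-p_t\|_2^2\,|u|^{-d-2\beta'}du$.

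### 4.1 Convergence of kernel density estimates

**Theorem 2.** *Assume (A1) and (A2). Let $q\in\{1,2\}$, and let the filtering densities be uniformly $(q,\beta)$-regular. Then, for $n\ge2$ and $h=(n^{-1}\log^2n)^{1/(2\beta+d)}$,*
$$\sup_t\mathbb E\|\hat p_t^{\,n}-p_t\|_q^q\le C\Big(\frac{\log^2n}{n}\Big)^{q\beta/(2\beta+d)} .\tag{15}$$

**Proof.** We follow the Fourier argument of [4]. Let $K_h=h^{-d}K(\cdot/h)$. Apply Lemma 2 to the functions $e^{i\langle\omega,x\rangle}$. By Plancherel's theorem,
$$\mathbb E\|\hat p_t^{\,n}-p_t*K_h\|_2^2\le\frac Cn\int|\widehat K(h\omega)|^2\log^2(2+|\omega|)\,d\omega\le\frac{C\log^2(2/h)}{nh^d}.$$
All supports lie in a fixed ball, so this controls the $L_1$ norm too. Minkowski's inequality and Definition 2 give $\mathbb E\|p_t*K_h-p_t\|_q^q\le Ch^{\beta q}$. Substituting $h$ proves (15). $\square$

### 4.2 Divergence below the threshold

**Theorem 3.** *Assume (A1) and (A2). Let $q\ge1$ and $\kappa_q<\chi$. Then the filtering densities are not uniformly $(q,\beta)$-regular for any $\beta$. More precisely:*

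*(a) If $q>1$, then $\mathbb E\|p_t\|_q^q\ge e^{(q-1)(\chi-\kappa_q)t-o(t)}$. The same lower bound holds for $\mathbb E\|\hat p_t^{\,n}-p_t\|_q^q$, for any fixed $h$ and any number of particles. For $q=2$ it also holds for $\mathbb EL_t(\beta)^2$, for every $\beta>0$.*

*(b) If $q=1$, there is $c>0$ with the following property. For each $\varepsilon>0$, with probability tending to one as $t\to\infty$, every function of the form (14) with $n\le e^{ct}$ is at $L_1$ distance at least $2-\varepsilon$ from $p_t$, whatever its centres and bandwidth.*

**Proof.** Given $W_{1:t}=w$, the state lies in a translate of $F^tB$, which has volume $Ce^{-\chi t}$.

(a) The density $p_t$ is a sum of nonnegative functions of masses $P(w|Y_{1:t})$, supported on these translates. Hence
$$\|p_t\|_q^q\ge c\,e^{(q-1)\chi t}\sum_wP(w|Y_{1:t})^q .$$
Take expectations. The other assertions follow from $\|\hat p_t^{\,n}\|_q\le\|K_h\|_q$ and $\|p_t\|_2^2\le C+L_t(\beta)^2$.

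(b) Let $\delta=(\chi-\kappa_1)/2$. Let $U_t$ be the union of the translates for which $P(w|Y_{1:t})\ge e^{-(\kappa_1+\delta)t}$. Its volume is at most $Ce^{-\delta t}$. By Lemma 1, $\pi_t(U_t)\to1$ in probability.

Put $h_0=e^{-\delta t/(2d)}$. If $h\ge h_0$, then $\int_{U_t}|\hat p_t^{\,n}|\le Ce^{-\delta t/2}$, and the assertion follows. If $h<h_0$, the estimate is supported on $n$ balls of radius $Ch_0$. It therefore suffices to prove
$$\mathbb E\sup_z\pi_t\{x:|x-z|\le Ch_0\}\le Ce^{-2ct}.\tag{16}$$

Fix distinct $w,w'\in\mathcal W$, an integer $k$ with $\rho^k\le1/3$, and a small $\alpha>0$. Call a time $s=t-jk$, with $0\le j<\alpha t$, *hidden* if $W_s\in\{w,w'\}$. Condition further on $X_0$, on the set of hidden times, and on all the other inputs. This can only increase the left side of (16).

Two different assignments of the hidden inputs give states at distance at least $\frac12|w-w'|\,\|F^{-1}\|^{-\alpha kt}$. So, for small $\alpha$ and large $t$, a ball in (16) contains at most one such state.

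Changing the input at time $s$ changes the logarithm of the posterior weight by at most $b_s=C+C\sum_{i=s}^t\rho^{i-s}\Lambda_i$. Hence each assignment has conditional probability at most $\prod_{s\text{ hidden}}(1+e^{-b_s})^{-1}$. Outside an event of exponentially small probability, the number of hidden times is at least $c't$, and $\sum_sb_s\le Ct$ by (1). The product is then exponentially small. This proves (16).

Finally, uniform $(1,\beta)$-regularity would contradict Theorem 2. $\square$

## 5. Sobolev character of filtering densities

For comparison, consider first a signal with a smooth transition density and a smooth likelihood. The normalizing constant in Bayes' formula cancels in the mean. With $\bar p_t$ the prediction density,
$$\mathbb E\|\partial^\alpha p_t\|_1=\mathbb E\iint|\partial_x^\alpha(g(y|x)\bar p_t(x))|\,dx\,dy .$$
Leibniz' rule then gives a bound that is uniform in time, provided that the derivatives of the transition and observation densities are uniformly bounded in $L_1$.

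Some regularity of $g$ is needed here. The pointwise domination of $|\psi_t|$ by a multiple of the modulus of the predictive characteristic function, used in Section 5 of [4], fails already for the Kalman filter. We do not use it.

Under (A1) there is no transition density to differentiate, and regularity has to come from the whole past.

### 5.1 Growth of the norms

**Lemma 5.** *Assume (A1) and (A2), with $F$ typical. Let $q>1$, $\varepsilon>0$ and $\Gamma=(q-1)\max\{\chi-\kappa_q,0\}$. Then, for all $t,\ell\ge0$,*
$$\mathbb E\|p_t\|_q^q\le Ce^{(\Gamma+\varepsilon)t},\qquad \mathbb E\|p_t*\phi_\ell\|_q^q\le Ce^{(\Gamma+\varepsilon)\ell}.$$

**Proof.** Cut time into blocks of length $N$, numbered backwards from $t$. Let $\eta_j$ be the posterior of block $j$ in the restarted model, viewed as a vector on $\mathcal A$. In that model the $\eta_j$ are i.i.d.

For the first bound take $n=\lfloor t/N\rfloor$. The restart comparison gives $p_t\le C_Ne^{2\Sigma}\mu_n*\phi_{Nn}$. The incomplete initial block contributes only a constant factor to the expectation.

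For the second bound with $\ell\le t$, take $n=\lfloor\ell/N\rfloor$ and condition also on $X_{t-nN}$. By convexity, this can only increase the expectation. The conditional law of $X_t$ is then at most $e^{2\Sigma}$ times a translate of $\mu_n$.

In both cases, with $a=2q+1$, the expectation is at most
$$C_N\,\mathbb E\big[e^{a\Sigma}\|\mu_n*\phi_{Nn}\|_q^q\big],$$
computed for $n$ independent blocks under $P^0$. Tilt the law of each block by $e^{a\Xi}$ and apply Lemma 4. This gives the bound
$$C_N\,e^n\max\big\{\mathbb E^0e^{a\Xi},\;e^{(q-1)\chi N}\,\mathbb E^0[e^{a\Xi}\|\eta\|_q^q]\big\}^n .$$
By (1) and (2), the maximum is $e^{\Gamma N+o(N)}$. Take $N$ large.

For $\ell>t$, use the first bound and Young's inequality. $\square$

### 5.2 The filter as a mixture of convolutions

The restart comparison uses inequalities between positive measures, so it loses all Fourier cancellation. We also need an exact representation. We obtain one by giving each observation a random finite memory, as Kalikow [12] does for stationary processes. A disintegration into random convolutions was used for self-similar measures in [17].

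**Lemma 6.** *Assume (A1) and (A2), with $F$ typical, and let $\kappa<\kappa_1$. There are $N$ and a random probability vector $\eta_0$ on $\mathcal A$, with $\mathbb EH(\eta_0)>N\kappa$, such that the following holds whenever $nN\le t$. On an extension of the probability space there is a $\sigma$-field $\mathcal G\supset\sigma(Y_{1:t})$, given which the law of $X_t$ is a translate of the measure (4), built from i.i.d. copies of $\eta_0$.*

**Proof.** Let $m$ be large and $N=m^2$.

*Random memory.* For $j\le s$, put
$$g_j(y)=\inf_{z\in B}g\Big(y\,\Big|\sum_{i<j}F^iW_{s-i}+F^jz\Big).$$
These functions increase with $j$ and are at most $g(y|X_s)$. By (A2), $g_j$ has mass at least $1-C_0\rho^j$.

For $j\ge m$, define functions $\tilde g_j\le g_j$ of mass exactly $1-C_0\rho^j$ as follows. Let $\tilde g_m$ be a multiple of $g_m$, and let $\tilde g_j$ be a convex combination of $\tilde g_{j-1}$ and $g_j$.

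The function $\tilde g_m$, the increments $\tilde g_j-\tilde g_{j-1}$ and the remainder $g-\tilde g_s$ express the observation law as a mixture with constant coefficients. We may therefore introduce i.i.d. memories $\tau_s\ge m$, independent of the signal, with $P(\tau_s>j)=C_0\rho^j$ for $j\ge m$.

Given the memories and the signal, the observations are independent. The law of $Y_s$ depends only on the inputs in the *window* $(s-\tau_s,s]$, and also on $X_0$ if $\tau_s>s$. For $s<m$ we simply keep the law $g(\cdot|X_s)$. Denote by $g^*$ the law used when $\tau_s=m\le s$.

*Covering the long windows.* Number the blocks of length $N$ backwards from $t$. Call a window *long* if $\tau_s>m$. Let $\lambda_j$ be the number of blocks met by the long windows that end in block $j$. These variables are independent. For $i\ge1$,
$$P(\lambda_j\ge i)\le NC_0\,\rho^{\max\{m,(i-2)N\}}\le\delta^i,\qquad \delta=Cm^2\rho^{m/2}.$$

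Put $\sigma_{-1}=0$ and $\sigma_j=\max\{\sigma_{j-1}-1,\lambda_j\}$. Block $j$ meets a long window only if $\sigma_j\ge1$. We construct i.i.d. Bernoulli$(2\delta)$ variables $\zeta_j\ge\mathbf 1\{\sigma_j\ge1\}$ by induction.

Assume that $P(\sigma_j\ge i\,|\,\zeta_{<j})\le2\delta^i$ for all $i\ge1$. Using an extra coin, choose $\zeta_j\ge\mathbf 1\{\sigma_j\ge1\}$ with $P(\zeta_j=1|\zeta_{<j})=2\delta$. Then $P(\sigma_j-1\ge i\,|\,\zeta_{\le j})\le\delta^i$. Since $\lambda_{j+1}$ is independent of these variables, the assumption holds for $j+1$.

*Conditioning.* The *core* of a block is the block without its first $m$ and last $m$ times. Let $\mathcal G$ reveal $X_0$, the observations, the memories and the $\zeta_j$. Let it also reveal all inputs except those in the cores of the blocks $j<n$ with $\zeta_j=0$.

A window that meets a hidden core has length $m$ and lies inside that block. So the hidden cores are independent given $\mathcal G$.

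Let $\eta_j$ be the conditional law of $\sum_{i<N}F^iW_{t-jN-i}$. If $\zeta_j=1$, it is a point mass. If $\zeta_j=0$, it is the posterior given the $2m$ marginal inputs and the $g^*$-observations whose windows lie in the block. Given the memories and all the $\zeta_j$, the vectors $\eta_j$ are independent, and the law of $\eta_j$ depends only on $\zeta_j$. Hence the $\eta_j$ are i.i.d., with a law that does not depend on $t$ or $n$. Since $X_{t-nN}$ is $\mathcal G$-measurable, the representation follows.

*Entropy.* For $m\le s\le N$, let $Y_s^*=Y_s$ if $\tau_s=m$. Otherwise draw $Y_s^*$ afresh from $g^*$. The set of redrawn times has entropy $o(N)$ and mean size $o(N)$.

For large $m$ we have $g^*\le2g(\cdot|X_s)\le2e^{R\Lambda}g(\cdot|0)$. So $g^*$ has bounded relative entropy with respect to $g(\cdot|0)$, and each fresh draw carries a bounded amount of information. Therefore
$$H(W_{1:N}|Y^*_{m:N})\ge H(W_{1:N}|Y_{1:N})-o(N).$$
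Revealing the margins costs at most $2m\log|\mathcal W|=o(N)$. Thus $\mathbb EH(\eta_0)\ge(1-2\delta)(\kappa_1N-o(N))$, which exceeds $N\kappa$ for large $m$. $\square$

### 5.3 Persistence above the threshold

**Theorem 4.** *Assume (A1) and (A2). Let $F$ be typical for $\mathcal W$, as almost every stable matrix is. If $1\le q<\infty$ and $\kappa_q>\chi$, then the filtering densities are uniformly $(q,\beta)$-regular for some $\beta>0$. In particular:*

*(a) If $\kappa_1>\chi$, the time-uniform bound (15) holds with $q=1$ for some $\beta>0$.*

*(b) If $\kappa_2>\chi$, there is $\beta>0$ such that $\sup_t\mathbb EL_t(\beta)^2<\infty$ and the time-uniform MISE bound (15) holds with $q=2$.*

**Proof.** Choose a Schwartz function $\varphi$ whose Fourier transform has compact support and equals one near $0$. Put
$$\varphi_\ell=e^{\chi\ell}\varphi(F^{-\ell}\cdot),\qquad \vartheta_\ell=\varphi_{\ell+1}-\varphi_\ell .$$
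The Fourier transform of $\vartheta_\ell$ is supported where $c\le|(F^T)^\ell\omega|\le C$.

By Lemma 1, $\kappa_1>\chi$. We first prove that
$$\sup_t\mathbb E\|p_t*\vartheta_\ell\|_1\le Ce^{-c\ell}.\tag{17}$$
A small $\varepsilon>0$ will be fixed in Step 2.

*Step 1: the case $\ell>(1+\varepsilon)t$.* The quantity $\mathbb E\|p_t(\cdot+u)-p_t\|_1$ is the total variation norm of the difference between the laws of $(X_t+u,Y_{1:t})$ and $(X_t,Y_{1:t})$. Put $v=F^{-t}u$. This norm is at most the corresponding one for $(X_0+v,W_{1:t},Y_{1:t})$ and $(X_0,W_{1:t},Y_{1:t})$.

In the latter comparison, $p_0$ is translated by $v$, and the state in the $k$-th likelihood is translated by $F^kv$. By (A2), $\|g(\cdot|x)-g(\cdot|x')\|_1\le C|x-x'|$ on $B$. So the norm is at most $C\sum_{k\ge0}\rho^k|v|\le C|F^{-t}u|$.

Since $\int\vartheta_\ell=0$, we obtain $\mathbb E\|p_t*\vartheta_\ell\|_1\le C\rho^{\ell-t}$. This proves (17) in this case.

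*Step 2: the case $\ell\le(1+\varepsilon)t$.* We split a convolution into a factor of full dimension and a factor with Fourier decay, as in [18].

Apply Lemma 6 with $\kappa=\chi$. Choose $r$ with $(r-1)\mathbb EH(\eta_0)>rN\chi$. Differentiating at $p=1$ shows that there is $p\in(1,2)$ with
$$(\mathbb E\|\eta_0\|_p^p)^{r-1}\le D^{r(p-1)}.\tag{18}$$

Put $n=\lfloor\min\{\ell,t\}/(Nr)\rfloor$ and $\ell'=Nrn$. For large $\ell$ we have $\ell'\le\ell\le(1+2\varepsilon)\ell'$. By Lemma 6 and convexity, it suffices to bound $\mathbb E\|\mu_{rn}*\vartheta_\ell\|_1$.

Write $\mu_{rn}=\mu'*\mu''$, where $\mu''$ collects the blocks whose index is divisible by $r$. These two random measures are independent. Up to translation, $\mu'$ has the form (4) with block length $Nr$. So Lemma 4 and (18) give
$$\mathbb E\|\mu'*\phi_\ell\|_p^p\le C_\varepsilon\,e^{C\varepsilon n}.\tag{19}$$

We turn to $\mu''$. Since $\mathbb EH(\eta_0)>0$, the difference of two conditionally independent draws from $\eta_0$ takes some value $z\ne0$ with positive probability. Hence
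$$\mathbb E|\widehat{\mu''}(\omega)|^2\le\exp\Big(-c\sum_{i<n}\operatorname{dist}(u_i,\mathbb Z)^2\Big),\qquad u_i=\frac{\langle\omega,A^{ri}z\rangle}{2\pi}.$$
By (T1) and (T2), $z$ is a cyclic vector for $A^r$. On the support of $\widehat\vartheta_\ell$ we therefore have, for large $n$ and some $b>0$ independent of $\varepsilon$,
$$\max_{i<d}|u_i|\ge c|\omega|\ge e^{bn},\qquad \sup_{i\ge n}|u_i|\le Ce^{C\varepsilon n}.$$
For small $\varepsilon$, property (T3) yields $\mathbb E|\widehat{\mu''}(\omega)|^2\le e^{-c_2n}$ on that support. The constant $c_2>0$ does not depend on $\varepsilon$.

Consider the operator $f\mapsto\mu''*\vartheta_\ell*f$, which takes deterministic functions to random functions. Its norm from $L_1(dx)$ to $L_1(P\otimes dx)$ is bounded. Its norm between the corresponding $L_2$ spaces is at most $Ce^{-c_2n/2}$. By the Riesz–Thorin theorem, the $p$-th power of its $L_p$ norm is at most $Ce^{-c_2(p-1)n}$.

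Fix $\ell_0$ such that $\vartheta_\ell*\varphi_{\ell+\ell_0}=\vartheta_\ell$ for all $\ell$. Apply the operator, conditionally on $\mu'$, to $f=\mu'*\varphi_{\ell+\ell_0}$. Since $|f|\le C\mu'*\phi_\ell$, (19) gives
$$\mathbb E\|\mu_{rn}*\vartheta_\ell\|_p^p\le C_\varepsilon\,e^{-c_2(p-1)n+C\varepsilon n}.$$
Fix $\varepsilon$ so small that this decays exponentially. Hölder's inequality then bounds the $L_1$ norm on $2B$. Outside $2B$, the $L_1$ norm is at most $C\rho^\ell$ by the decay of $\varphi$. This proves (17).

*Step 3: interpolation.* If $q>1$, Lemma 1 provides $q'>q$ with $\kappa_{q'}>\chi$. Since $|\vartheta_\ell|\le C\phi_\ell$, Lemma 5 gives
$$\sup_t\mathbb E\|p_t*\vartheta_\ell\|_{q'}^{q'}\le e^{o(\ell)}.$$
Hölder's inequality between this bound and (17) gives
$$\sup_t\mathbb E\|p_t*\vartheta_\ell\|_q^q\le Ce^{-c\ell}.$$
For $q=1$ this is (17) itself.

Summing over the scales, we get $(\mathbb E\|p_t-p_t*\varphi_\ell\|_q^q)^{1/q}\le Ce^{-c\ell}$. Also $\|\varphi_\ell(\cdot+u)-\varphi_\ell\|_q\le Ce^{C\ell}|u|$. Thus, for every $\ell\ge0$,
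$$\sup_t\big(\mathbb E\|p_t(\cdot+u)-p_t\|_q^q\big)^{1/q}\le C\big(e^{-c\ell}+e^{C\ell}|u|\big).$$
For $|u|\le1$, take $\ell$ to be a small multiple of $\log(1/|u|)$. For $|u|>1$, use the bound on $\sup_t\mathbb E\|p_t\|_q^q$ that follows from the case $\ell=0$. This proves uniform $(q,\beta)$-regularity.

Assertions (a) and (b) follow from Theorem 2 and the remark after Definition 2, with $\beta$ decreased if necessary. $\square$

We add four comments.

1) *Exact growth rate.* For typical $F$ and $q>1$, Lemma 5 and Theorem 3(a) give
$$\lim_{t\to\infty}t^{-1}\log\mathbb E\|p_t\|_q^q=(q-1)\max\{\chi-\kappa_q,0\}.$$
The rate cannot be negative, because $p_t$ is supported in $B$.

2) *The Monte Carlo error is not the cause of failure.* Lemma 2 holds on both sides of the threshold. Below it, the filter still estimates Lipschitz moments at the rate $n^{-1/2}$, uniformly in time.

3) *One exceptional set serves all sensors.* It depends only on $\mathcal W$. It does not depend on $g$, $p_0$, $q$ or the probabilities of the inputs.

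4) *Some matrices must be excluded.* Take $d=1$, $F=(\sqrt5-1)/2$, fair inputs $\pm1$ and uninformative observations. Then $\kappa_q=\log2>\chi$. But $\pi_t$ converges weakly to a measure that is singular, by a theorem of Erdős (see [15]). This rules out uniform regularity.

## 6. Example

Consider the scalar model
$$X_t=\lambda X_{t-1}+W_t,\qquad Y_t=X_t+\sigma V_t,$$
with fair inputs $W_t=\pm1$, independent standard normal $V_t$, and $p_0$ as in (A1). Let $\lambda\in(1/2,1)$ be typical.

Here $\kappa_1=\log2-\mathcal I(\sigma)$, where $\mathcal I$ is the information rate of a binary-input Gaussian channel with memory. The threshold for the absolute error is
$$\mathcal I(\sigma)=\log(2\lambda).$$
By Lemma 1 we may compute the rates with $X_0=0$.

Given the earlier inputs, $Y_t$ reveals $W_t+\sigma V_t$. The Bhattacharyya bound on binary conditional entropy then gives a lower bound on $\mathcal I$. Comparison with Gaussian inputs gives an upper bound. Together,
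$$\big(1-e^{-1/(2\sigma^2)}\big)\log2\le\mathcal I(\sigma)\le\tfrac12\log(1+\Pi/\sigma^2),$$
where $\Pi=1+\lambda^2\Pi\sigma^2/(\Pi+\sigma^2)$ is the stationary prediction variance of the Kalman filter.

The rate $\mathcal I$ is concave and nondecreasing in $\sigma^{-2}$ [9], and it runs from $0$ to $\log2$. So it crosses $\log(2\lambda)$ at exactly one noise level $\sigma_*$. The two bounds give
$$\frac1{2\log\big(1/\log_2(1/\lambda)\big)}\le\sigma_*^2\le\frac4{3(4\lambda^2-1)} .$$
For $\lambda$ near $0.8$, this places $\sigma_*$ between $0.66$ and $0.93$.

If $\sigma>\sigma_*$, a fixed number of particles achieves any prescribed mean absolute error at all times. If $\sigma<\sigma_*$, the number needed grows at least exponentially with time.

For the MISE, convexity bounds $1/p(y_{1:t})$ by the average of $1/p(y_{1:t}|w')$ over the input words $w'$. A Gaussian integration then yields
$$\kappa_2\ge\log2-\frac4{\sigma^2(1-\lambda)^2}.$$
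Hence the MISE converges uniformly in time when $\sigma^2(1-\lambda)^2\log(2\lambda)>4$. It diverges exponentially for every fixed bandwidth when $\sigma<\sigma_*$.

The two thresholds differ in general. With uninformative observations and $P(W_t=1)=0.8$, we have $e^{-\kappa_1}<0.61$ and $e^{-\kappa_2}=0.68$. For almost every $\lambda\in(0.61,0.68)$, the absolute error then converges uniformly in time while the MISE diverges.

## 7. Conclusion

For almost every stable linear signal satisfying (A1) and (A2), the long-time behaviour of particle kernel estimates is decided by comparing a conditional entropy rate with the volume contraction rate. The rate $\kappa_2$ governs the MISE and the Sobolev constants of small order. The Shannon rate $\kappa_1$ governs the absolute error. For this class, and for some positive fractional order, this answers the question raised in [4] about the evolution of $L_t$.

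The proof gives no explicit value of $\beta$. In particular, it does not decide when the integer orders used in [4] persist. The critical case $\kappa_q=\chi$ also remains open.
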